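# On the exponential cost of piecewise linearization for programs with branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A straight-line program with smooth elementals and $s$ calls of **abs**() has a piecewise linearization with $s$ switching variables. Griewank left open whether this extends to programs with if-statements whose result is continuous. We prove exponential lower bounds for such extensions in exact real arithmetic.

We give a polynomial program in two variables with $k$ if-statements and $O(k)$ operations for which the least number of switching variables is exactly $2^k-1$, among linearizations that are uniformly first order accurate and have bounded coefficient matrices. No finite library of locally Lipschitz semialgebraic, or o-minimal, elementals helps: straight-line programs for this function need $\Omega(2^k)$ library calls, even if all $C^1$ operations are free. For continuous coefficient matrices we obtain the exact value $2^n-1$ for a convex function that is evaluated by sorting in $O(n\log n)$ operations. A third example shows that requiring continuous instead of bounded matrices can itself cost an exponential factor. For a program that also calls the logarithm, an exponential bound holds at a single base point, with arbitrary real coefficients. Finally, $2(2^k-1)$ absolute values suffice for smooth programs with at most $k$ tests per run, provided wrong branch decisions cause only proportional errors.

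**Keywords:** piecewise linearization; algorithmic differentiation; abs-normal form; if-statements; lower bounds; o-minimal structures

## 1. Introduction and motivation

Piecewise linearization, introduced by Griewank [6], replaces every smooth elemental of an evaluation procedure by its tangent and keeps every absolute value. The resulting model has an error of second order, its coefficients vary continuously with the base point, and it has one switching variable for each absolute value in the program. The construction requires a fixed control flow.

### 1.1 *Continuous programs with branches*

Many programs sort their data or search a table. Their intermediate values then jump, although the result may be Lipschitz continuous. The treatment of such programs is left open in [6, Sections 1.1, 2.3 and 8]. Rewriting them as maxima of minima is considered impractical there, but no lower bound is given.

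This leaves three possibilities. There could be a more economical rewriting, perhaps with cleverly chosen smooth elementals. A few additional nonsmooth elementals, such as the Euclidean norm, could make branches unnecessary. Or a tool could generate small models directly, without rewriting the program. We prove exponential lower bounds for all three approaches.

### 1.2 *Earlier work*

Differentiation across branches has been studied at least since Beck and Fischer [1]. Kakade and Lee [11] compute one generalized gradient cheaply under a qualification on the tests. The recent branch-extended differentiation of [10] does not return a complete piecewise linear model.

For piecewise linear functions, branches can always be removed [16]. Hertrich and Sering [9] asked whether efficiently computable functions can need superpolynomially many maxima. Hertrich and Loho [8] proved exponential bounds for monotone and input-convex networks. For unrestricted networks, [2] gives an exponential bound for a family of matroids, while [17] constructs networks of polynomial size from efficient optimization algorithms, in particular for matching. The latter result might suggest that branches are dispensable in general.

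For piecewise polynomial functions, Lai, Lim and Ren [12] disproved the Pierce–Birkhoff conjecture, so a rewriting with polynomial elementals need not exist. Their argument, like our Proposition 3, uses scaling. Our question is different: the main examples below do have a rewriting, and we bound its size while admitting all $C^1$ elementals. We know of no earlier superpolynomial bound in this setting for a function with a short program.

### 1.3 *The idea of moving the base point*

Consider $\sum_{j=1}^N\max(0,y+\theta^{2j})$. Its Bouligand derivative at the origin has a single kink. From a nearby base point $(\theta,0)$, however, one sees $N$ kinks at distances of $N$ different orders of magnitude. A switching variable has only one value at the base point, and with bounded coefficients it can account for only one of these distances. A binary search has no such limitation, because a test on a tiny quantity can change quantities of any size.

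A second obstruction concerns kinks at comparable distances. If the coefficient matrices converge, the limiting positions of the kinks depend piecewise linearly on $s$ numbers. A branching program can move them along a curved set that spans a space of exponential dimension.

### 1.4 *Results*

The following table gives the least number of switching variables for four functions. The terms are defined in Section 2.

| Function | Cost with branches | Coefficient matrices | Least size |
|---|---|---|---|
| $B_k$, two variables | $O(k)$ | bounded | $2^k-1$ |
| $F_n$, convex, $2n$ variables | $O(n\log n)$ | continuous | $2^n-1$ |
| $G_k$, three variables | $O(k)$ | continuous | $2^k-1$ |
| $G_k$ | $O(k)$ | bounded | at most $14k+8$ |
| $R_n$, with logarithms | $O(n\log n)$ | unrestricted, models built from **abs** | between $2^{n/2}-n$ and $O(n2^{n/2})$ |

The function $B_k$ also requires $\Omega(2^k)$ calls from any finite library of locally Lipschitz o-minimal elementals.

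All lower bounds concern exact programs or asymptotically exact models. They say nothing about approximations with a fixed positive error tolerance. Also, continuity refers to the coefficient matrix. The construction in [6] has this property, but it is a stronger requirement than continuity of the model as a function.

## 2. Models and general assumptions

Throughout, $F$ is real valued and Lipschitz continuous near $x_*\in\mathbb R^d$. A piecewise linear map is continuous and has finitely many affine pieces. Elementals are evaluated in the interior of their domains, and a minimum or maximum of two numbers counts as one absolute value.

### 2.1 *Piecewise linear models*

Fix a piecewise linear map $\Pi:\mathbb R^s\to\mathbb R^{s'}$. Denote its affine pieces by $\Pi_1,\dots,\Pi_q$, their Jacobians by $A_1,\dots,A_q$, and the convex hull of these Jacobians by $\mathcal A$. A *model of size $s$* at a base point $\mathring x$ consists of a vector $\mathring u\in\mathbb R^s$ and a matrix

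$$W=\begin{bmatrix}U&L\\ J&V\end{bmatrix}.$$

Its increment function is defined by

$$\Delta u=U\Delta x+L\Delta v,\qquad \Delta v=\Pi(\mathring u+\Delta u)-\Pi(\mathring u),\qquad \Delta F(\mathring x;\Delta x)=J\Delta x+V\Delta v.\tag{1}$$

If $\Pi$ is the componentwise absolute value and $L$ is strictly lower triangular, this is the *abs-normal form* of [6,7]. The general version also admits implicit equations and arbitrary piecewise linear subroutines. Such a subroutine is charged only for the number of its arguments.

We always assume that $W$ is *regular*, meaning that $I-LA$ is nonsingular for all $A\in\mathcal A$. Abs-normal forms are regular because $LA$ is nilpotent. Since $\Pi(u')-\Pi(u)=A(u'-u)$ for some $A\in\mathcal A$, regularity gives

$$\|u'-u\|\le\kappa\,\big\|(u'-L\Pi(u'))-(u-L\Pi(u))\big\|,\qquad \kappa=\max_{A\in\mathcal A}\|(I-LA)^{-1}\|.\tag{2}$$

Thus $u\mapsto u-L\Pi(u)$ is injective with closed range, and it is onto by invariance of domain. Hence (1) has a unique solution, and $\|\Delta u\|\le\kappa\|U\Delta x\|$.

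### 2.2 *Bounded and continuous linearizations*

A *piecewise linearization of size $s$ at $x_*$* consists of one map $\Pi$ and a model for each $\mathring x$ near $x_*$, such that

$$F(\mathring x+\Delta x)-F(\mathring x)-\Delta F(\mathring x;\Delta x)=o(\|\Delta x\|)\quad\text{as }(\mathring x,\Delta x)\to(x_*,0).\tag{3}$$

Uniformity in the base point is familiar from Robinson's point-based approximations [15]. Condition (3) is weaker than the second order estimate in [6, Proposition 1].

The linearization is *bounded* if the matrices $W(\mathring x)$ lie in a compact set of regular matrices. For abs-normal forms this just means that their entries are bounded. The bound may depend on $F$ in any way.

The linearization is *continuous* if $W(\mathring x)\to W(x_*)$ as $\mathring x\to x_*$. Since regularity is an open condition, it is then bounded on a smaller neighbourhood. We assume nothing about the dependence of $\mathring u$ on $\mathring x$.

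### 2.3 *Programs without branches*

LEMMA 1 Programs yield continuous linearizations. *Suppose that near $x_*$*

$$u(x)=\Psi(x,\Pi(u(x))),\qquad F(x)=\Phi(x,\Pi(u(x))),$$

*where $u$ is continuous and $\Psi,\Phi$ are $C^1$. Let $W(x)$ be the Jacobian of $(\Psi,\Phi)$ at $(x,\Pi(u(x)))$. If $W(x_*)$ is regular, then $\mathring u=u(\mathring x)$ and $W(\mathring x)$ form a continuous piecewise linearization of size $s$.*

*Proof* Put $z=u(\mathring x+\Delta x)-\mathring u$. Continuous differentiability gives

$$z=U\Delta x+L\big(\Pi(\mathring u+z)-\Pi(\mathring u)\big)+o(\|\Delta x\|+\|z\|).$$

The constant $\kappa$ in (2) is uniform near $x_*$. Hence $z=O(\|\Delta x\|)$, and a second application of (2) gives $z-\Delta u=o(\|\Delta x\|)$. Expanding $\Phi$ now yields (3). ■

In particular, the lemma applies to every straight-line program with $C^1$ elementals and $s$ absolute values. One obtains $\Psi$ and $\Phi$ by treating the results of the absolute values as independent variables, as in [6, Section 4.3].

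#### 2.3.1 *Paper organization*

Section 3 develops the general lower bounds, and Section 4 applies them to searching and sorting. Section 5 treats models at a single base point. Section 6 gives upper bounds for programs with branches, and Section 7 concludes.

## 3. Blow-ups with moving base points

Let $x_m\to x_*$ and $0<r_m\to0$. The functions

$$h\mapsto\frac{F(x_m+r_mh)-F(x_m)}{r_m}$$

vanish at zero and share a Lipschitz constant on balls that exhaust $\mathbb R^d$. A subsequence therefore converges locally uniformly. We call any such limit $\psi$ a *blow-up*. We call it *homogeneous* if $\psi(2h)=2\psi(h)$ for all $h$.

### 3.1 *The affine pieces of a blow-up*

Suppose $F$ has a bounded linearization, and write $\mathring u_m$ for its vector at $x_m$. After passing to a subsequence we may assume the following.

- The matrices $W(x_m)$ converge to a regular matrix $W$.
- There is a fixed index $a$ with $\Pi(\mathring u_m)=\Pi_a(\mathring u_m)$ for all $m$.
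- Each of the sequences
$$e_i^m=(\Pi_i-\Pi_a)(\mathring u_m)/r_m\tag{4}$$
either converges to a vector $e_i$ or tends to infinity in norm.

Let $\mathcal I$ be the set of indices for which (4) converges.

LEMMA 2 Pieces of a blow-up. *For every $h$ there is an $i\in\mathcal I$ with $\psi(h)=J_ih+V_ie_i$, where*

$$J_i=J+VA_i(I-LA_i)^{-1}U,\qquad V_i=V+VA_i(I-LA_i)^{-1}L\tag{5}$$

*are formed from the limit $W$.*

*Proof* Solve (1) at $x_m$ with $\Delta x=r_mh$. By (2), both $\Delta u$ and $\Delta v$ are $O(r_m)$. Some piece $\Pi_i$ agrees with $\Pi$ at $\mathring u_m+\Delta u$ for infinitely many $m$. For these $m$,

$$\Delta v=A_i\Delta u+r_me_i^m.$$

Thus $e_i^m$ has a bounded subsequence, and $i\in\mathcal I$. Substitute this expression into (1), solve for $\Delta u$, and divide by $r_m$. In the limit, (3) gives the assertion. ■

### 3.2 *Counting scales*

Define the *scale number* $\nu(F,x_*)$ as the supremum of all $N$ with the following property. There are one sequence $x_m\to x_*$ and $N$ positive null sequences $r_m^1,\dots,r_m^N$ with

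$$r_m^{l+1}/r_m^l\to0\qquad(l=1,\dots,N-1),$$

such that the $N$ corresponding blow-ups exist and none is homogeneous.

PROPOSITION 1 One scale per switching variable. *Every bounded piecewise linearization of $F$ at $x_*$ has size $s\ge\nu(F,x_*)$.*

*Proof* Take $N$ scales as in the definition. Pass to a subsequence on which the assumptions of Section 3.1 hold for all of them, with the same index $a$.

Fix a scale $l$ with blow-up $\psi$. Suppose that $e_i=0$ for all $i\in\mathcal I$. By Lemma 2, the continuous function $t\mapsto\psi(th)/t$ on $(0,\infty)$ takes only the finitely many values $J_ih$. It is therefore constant, so $\psi$ is homogeneous, contrary to assumption.

Hence some component $g_l$ of some difference $\Pi_i-\Pi_a$ is such that $g_l(\mathring u_m)/r_m^l$ has a finite nonzero limit. Each $g_l$ is an affine function on $\mathbb R^s$.

Suppose that $\lambda_0+\sum_l\lambda_lg_l=0$. Evaluating at $\mathring u_m$ and letting $m\to\infty$ gives $\lambda_0=0$. If $l$ were the first index with $\lambda_l\ne0$, division by $r_m^l$ would give a contradiction. Thus $1,g_1,\dots,g_N$ are linearly independent, and $N+1\le s+1$. ■

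The scale number also obeys a chain rule, which makes it useful for elementals that have no piecewise linearization. Below, *definable* refers to an o-minimal structure on the real field. Semialgebraic functions are the basic example.

We use two standard consequences of cell decomposition [5, Chapter 3]. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded. In a definable family of univariate functions, the number of intervals of monotonicity is uniformly bounded.

PROPOSITION 2 Chain rule and finiteness of the scale number.

(i) *Let a straight-line program evaluate $F$ near $x_*$ by calls of locally Lipschitz elementals $\varphi_1,\dots,\varphi_M$. If $z_i$ is the argument of the $i$th call at $x_*$, then*
$$\nu(F,x_*)\le\sum_{i=1}^M\nu(\varphi_i,z_i).$$

(ii) *The scale number is zero for $C^1$ functions. It is at most one for the Euclidean norm in any dimension, and in particular for* **abs**.

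(iii) *If $\varphi$ is definable and locally Lipschitz on an open set $\Omega$, then $\sup_{z\in\Omega}\nu(\varphi,z)<\infty$.*

*Proof* (i) Take $x_m$ and $N$ scales for $F$. Pass to a subsequence on which every elemental has a blow-up at each of these scales, centred at its argument in the run on $x_m$. By locally uniform convergence and induction over the program, the blow-up of $F$ is obtained by replacing each elemental with its blow-up.

Compositions of homogeneous functions are homogeneous. So at each of the $N$ scales some call has an inhomogeneous blow-up. The $i$th call can account for at most $\nu(\varphi_i,z_i)$ of the scales.

(ii) Blow-ups of $C^1$ functions are linear. For the norm with centres $z_m$, we may assume that each ratio $\|z_m\|/r_m^l$ converges in $[0,\infty]$. The blow-up is $\|h\|$ if the limit is zero, and it is linear if the limit is infinite. At most one scale gives another limit.

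(iii) Whenever the closed ball of radius $r$ about $z$ lies in $\Omega$, put

$$D(z,r)=\frac1r\max_{\|h\|\le1}\big|\varphi(z+rh)-2\varphi(z+rh/2)+\varphi(z)\big|.$$

Also put $Q_{z,h}(t)=(\varphi(z+th)-\varphi(z))/t$ for $t>0$, as long as the segment from $z$ to $z+th$ lies in $\Omega$. Then

$$D(z,r)=\max_{\|h\|\le1}|Q_{z,h}(r)-Q_{z,h}(r/2)|.$$

These families are definable. Hence there is an integer $c$, depending only on $\varphi$, such that every set $\{r:D(z,r)\ge\varepsilon\}$ has at most $c$ components and every $Q_{z,h}$ has at most $c$ intervals of monotonicity.

Suppose that $z_m\to z_*\in\Omega$ admits $c+1$ scales with inhomogeneous blow-ups $\psi^l$. Choose $h_l$ with $\psi^l(h_l)\ne2\psi^l(h_l/2)$, and let $R=\max_l\|h_l\|$. There is then an $\varepsilon>0$ such that $D(z_m,Rr_m^l)\ge\varepsilon$ for all $l$ and all large $m$.

Two of these $c+1$ radii lie in the same component of $\{r:D(z_m,r)\ge\varepsilon\}$. Their ratio tends to infinity. For large $m$ there are therefore arbitrarily long runs of small radii $\rho,\rho/2,\rho/4,\dots$ on which $D(z_m,\cdot)\ge\varepsilon$.

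We show that such runs have bounded length. Let $\Lambda>0$ be a Lipschitz constant of $\varphi$ near $z_*$, and let $\mathcal N$ be a finite $\varepsilon/(4\Lambda)$-net in the unit ball. For each radius $r$ of a run, some $h\in\mathcal N$ satisfies

$$|Q_{z_m,h}(r)-Q_{z_m,h}(r/2)|\ge\varepsilon/2.$$

On $(0,\rho]$, the function $Q_{z_m,h}$ is continuous and bounded by $\Lambda$, so its total variation is at most $2\Lambda c$. Each $h$ therefore serves at most $4\Lambda c/\varepsilon$ radii of the run. The run has length at most $4\Lambda c|\mathcal N|/\varepsilon$, a contradiction. Hence $\nu(\varphi,z_*)\le c$. ■

Bounding the number of bad scales by a variation estimate is the basic idea of quantitative differentiation [4]. Here o-minimality makes the bound independent of $\varepsilon$.

### 3.3 *Counting independent offsets*

The next bound applies even when all kinks are at comparable distances.

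PROPOSITION 3 Rank bound. *Let*

$$F(\theta,y)=\max_{0\le j\le N}\,[\,a_j^\top y+c_j(\theta)\,],$$

*where the $c_j$ are homogeneous polynomials of a common degree $p\ge1$. Suppose that, for every $\theta$ in a nonempty open set $\Theta$, each term attains the maximum on a nonempty open set of $y$. Then every continuous piecewise linearization at the origin has size*

$$s\ge\dim\operatorname{span}\{c_1-c_0,\dots,c_N-c_0\}.$$

*The same holds for bounded linearizations whose matrices have at most countably many cluster points as $\mathring x\to0$.*

*Proof* Fix $\theta\in\Theta$ and a positive null sequence $t_m$. Put $x_m=(t_m\theta,0)$ and $r_m=t_m^p$, and pass to a subsequence as in Section 3.1. By homogeneity of the $c_j$, the blow-up satisfies

$$\psi(0,y)=F(\theta,y)-F(\theta,0).$$

On an open set of $y$ this equals $a_j^\top y+c_j(\theta)-F(\theta,0)$. Finitely many proper affine subspaces cannot cover an open set. So this affine function is identical to one of those in Lemma 2, and for some $i(j)\in\mathcal I$,

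$$c_j(\theta)-F(\theta,0)=V_{i(j)}e_{i(j)}.\tag{6}$$

Let $E$ be the range of the affine map

$$u\mapsto\big((\Pi_i-\Pi_a)(u)\big)_{i\in\mathcal I},\qquad u\in\mathbb R^s.$$

It contains the vectors $r_m(e_i^m)_{i\in\mathcal I}$, which tend to zero. Since $E$ is closed, it contains zero and is a linear subspace of dimension at most $s$. It therefore also contains $(e_i^m)_{i\in\mathcal I}$ and the limit $(e_i)_{i\in\mathcal I}$.

By (6), the vector

$$C(\theta)=\big(c_j(\theta)-c_0(\theta)\big)_{j=1}^N$$

lies in a linear image of $E$. This image is determined by the limit $W$, the index $a$, the set $\mathcal I$ and the assignment $j\mapsto i(j)$. There are at most countably many choices of these data. Thus $C(\Theta)$ is covered by countably many subspaces of dimension at most $s$.

One of these subspaces contains $C(\theta)$ for a set of $\theta$ of positive measure. Since $C$ is polynomial, it contains $C(\theta)$ for all $\theta$. The span of the values of $C$ has the same dimension as the span of its component functions, which proves the bound. ■

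The last assertion covers tools that choose, at each base point, among finitely many continuous formulas for the coefficients.

## 4. Searching and sorting

### 4.1 *Bisection in two variables*

Let $k\ge1$ and $N=2^k-1$. For $\alpha,\beta,c\ge0$ put

$$w_j=c\,\alpha^j\beta^{N-j}\quad(0\le j\le N),\qquad b_j=w_j-w_{j-1}\quad(1\le j\le N).$$

The $b_j$ are nondecreasing, since $b_{j+1}-b_j=c\,\alpha^{j-1}\beta^{N-j-1}(\alpha-\beta)^2$. Hence

$$\max_{0\le j\le N}(jy-w_j)=-w_0+\sum_{j=1}^N\max(0,y-b_j).\tag{7}$$

The quantities

$$\alpha_i=\alpha^{2^i},\qquad\beta_i=\beta^{2^i},\qquad \delta_i=\alpha_i\prod_{l<i}\beta_l-\beta_i\prod_{l<i}\alpha_l\qquad(0\le i<k)$$

can be computed with $O(k)$ operations. Then (7) is evaluated by the following program.

```
j = 0;  P = c;
for i = k-1, ..., 0:
    if (y > P*delta[i])  { j += 2^i;  P *= alpha[i]; }
    else                 { P *= beta[i]; }
return j*y - P;
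```

Indeed, comparing the binary digits of $j+2^i$ and $j+2^i-1$ shows that $P\delta_i=b_{j+2^i}$ at the time of the test. The loop finds the largest $j$ with $y>b_j$, or $j=0$ if there is none, and it ends with $P=w_j$.

Let $B_k(\theta,y)$ be the function (7) for $c=\alpha=\theta^2$ and $\beta=1$.

PROPOSITION 4 The cost of $k$ if-statements.

(i) *The least size of a bounded piecewise linearization of $B_k$ at the origin is $2^k-1$.*

(ii) *A straight-line program that evaluates $B_k$ near the origin using $C^1$ elementals, absolute values and Euclidean norms makes at least $2^k-1$ calls of the last two kinds.*

(iii) *For every finite library of locally Lipschitz definable functions there is a constant $C$, independent of $k$, with the following property. A straight-line program that evaluates $B_k$ near the origin using this library and arbitrary $C^1$ elementals makes at least $(2^k-1)/C$ library calls.*

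*Proof* Take base points $(\theta,0)$ with $0<\theta\to0$. The kinks lie at $b_j=-\theta^{2j}(1-\theta^2)$. For $l=1,\dots,N$ choose the radius $r=|b_l|$. Then

$$\frac{B_k(\theta,rh)-B_k(\theta,0)}r=\sum_{j=1}^N\max\Big(h,\frac{b_j}r\Big)\longrightarrow(l-1)h+\max(h,-1)+(N-l)\max(h,0).$$

For $h<-1$ the limit equals $(l-1)h-1$. So none of the corresponding blow-ups is homogeneous, and $\nu(B_k,0)\ge N$. All three lower bounds follow from Propositions 1 and 2. Formula (7) uses $N$ absolute values, so Lemma 1 gives equality in (i). ■

The high degree of $B_k$ is needed only to keep the number of variables at two. For example, the Lipschitz function

$$\min\Big(|y_1|,\dots,|y_k|,\ \theta_0^2\prod_{i:\,y_i>0}\theta_i^2\Big)$$

has pieces of degree at most $2k+2$ and a program of length $O(k)$. Take $y=0$, $\theta_0^2=\varepsilon$ and $\theta_i^2=\varepsilon^{2^{i-1}}$. The products are then $\varepsilon^j$ for $j=1,\dots,2^k$. At radius $\varepsilon^j$, the blow-up in the $y$ directions equals $\min(|h_1|,\dots,|h_k|,1)$ on the corresponding orthant. Thus the scale number at the origin is at least $2^k$.

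### 4.2 *A convex function evaluated by sorting*

For $S\subset\{1,\dots,n\}$ write $y(S)=\sum_{i\in S}y_i$. For even $p\ge2$ define

$$F_{n,p}(\theta,y)=\max_{z\in[0,1]^n}\big[y^\top z+(\theta^\top z)^p\big]=\max_S\big[y(S)+\theta(S)^p\big].\tag{8}$$

This is the worst case of a convex cost over a box of uncertain data. It is jointly convex in $(\theta,y)\in\mathbb R^{2n}$. We write $F_n$ for the case $p=2\lceil n/2\rceil$.

PROPOSITION 5 Enumeration is optimal without branches. *The function $F_{n,p}$ can be evaluated with $O(n\log n+n\log p)$ additions, subtractions, multiplications and comparisons. Every continuous piecewise linearization of it at the origin has size*

$$s\ge\sum_{j=1}^{\min(n,p)}\binom nj.$$

*For $F_n$, the least size is exactly $2^n-1$. This is also the least number of absolute values in a straight-line program with otherwise $C^1$ elementals that evaluates $F_n$ near the origin.*

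*Proof* The algorithm is the standard sweep for convex maximization over a planar zonotope; compare [14]. Let $S$ be optimal in (8), and put $\tau=\theta(S)$ and $\lambda=p\tau^{p-1}$. If $S'$ maximizes $y(S')+\lambda\theta(S')$, convexity gives

$$y(S')+\theta(S')^p\ge y(S')+\tau^p+\lambda(\theta(S')-\tau)\ge y(S)+\tau^p.$$

Thus $S'$ is also optimal. One such set is $\{i:y_i+\lambda'\theta_i>0\}$ for $\lambda'$ slightly larger than $\lambda$.

As $\lambda'$ increases from $-\infty$, an index with $\theta_i\ne0$ changes its membership once, at $-y_i/\theta_i$. The other indices never change. Sort these ratios, comparing them by cross multiplication. Then change one membership at a time, update the two sums, and return the best of the at most $n+1$ values. Each power takes $O(\log p)$ multiplications.

For the lower bound, fix $\theta$. A given set $S$ is optimal whenever the $y_i$ are sufficiently positive on $S$ and sufficiently negative elsewhere. So Proposition 3 applies, with the empty set as term $0$.

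Let $m_T(\theta)$ be the sum of those terms in the expansion of $(\theta_1+\dots+\theta_n)^p$ that contain exactly the variables indexed by $T$. Then

$$\theta(S)^p=\sum_{T\subset S}m_T(\theta).$$

By Möbius inversion, the polynomials $\theta(S)^p$ and $m_T$ span the same space. Distinct $m_T$ have no monomial in common, and $m_T\ne0$ exactly when $1\le|T|\le p$. This gives the stated bound.

For $p\ge n$ the bound equals $2^n-1$. Evaluating (8) by enumeration uses that many maxima. Lemma 1 transfers this upper bound to linearizations, and the lower bound to programs. ■

By Lemma 1, the lower bound also holds for regular implicit systems. It likewise holds for the inner dimension $s$ of any representation $F_n=\Pi\circ\Psi$ near the origin with $\Psi\in C^1$ and $\Pi$ piecewise linear, however many pieces $\Pi$ has.

### 4.3 *The price of continuous coefficients*

Let $G_k(\theta,y)$, with $\theta\in\mathbb R^2$, be the function (7) for

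$$c=1,\qquad\alpha=\theta_1^2+2\theta_2^2,\qquad\beta=3(\theta_1^2+\theta_2^2).$$

PROPOSITION 6 Bounded versus continuous linearizations. *The least size of a continuous piecewise linearization of $G_k$ at the origin is $2^k-1$. There is, however, a bounded one in abs-normal form of size at most $14k+8$. Its error is at most $\gamma_k\|\Delta x\|^2$ whenever $\|\theta\|,\|\mathring\theta\|\le1$, with $\gamma_k$ independent of the base point.*

*Proof* For $\theta\ne0$ we have $0<\alpha<\beta$. The $b_j$ are then strictly increasing, and each term in (7) is maximal on an interval of positive length. The $w_j$ are homogeneous of degree $2N$. They are linearly independent, since $(\alpha,\beta)$ ranges over a set with nonempty interior. Proposition 3 and formula (7) prove the first assertion.

For the second assertion, begin with a unit vector $\omega\in\mathbb R^2$ and put

$$\ell_j(\xi)=w_j(\omega)+\nabla w_j(\omega)^\top\xi,\qquad M_\omega(\xi,y)=\max_j\,(jy-\ell_j(\xi)).$$

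By compactness of the unit circle, we can choose positive constants $\eta,\rho,Y$, independent of $\omega$, as follows. Consecutive numbers $b_j(\omega)$ differ by at least $4\eta$. For $\|\xi\|_\infty\le\rho$, each breakpoint $\ell_j(\xi)-\ell_{j-1}(\xi)$ lies within $\eta/2$ of $b_j(\omega)$ and inside $(-Y,Y)$. We first evaluate $M_\omega$ for $\|\xi\|_\infty\le\rho$ and $|y|\le Y$.

*Selecting a piece.* For a large constant $K$, define

$$\operatorname{sel}(z;f,g)=\min\big(f+K(1-z),\ g+Kz\big).$$

If $|f-g|\le K$, this equals $f$ for $z=1$ and $g$ for $z=0$. Put $\dot\alpha=\nabla\alpha(\omega)^\top\xi/\alpha(\omega)$, and define $\dot\beta$ in the same way. Then

$$\ell_j(\xi)=w_j(\omega)\big(1+j\dot\alpha+(N-j)\dot\beta\big).$$

Given $z\in[0,1]^k$, start with $P=1+\sum_i2^i\operatorname{sel}(z_i;\dot\alpha,\dot\beta)$. For each $i$, replace $P$ by $\operatorname{sel}(z_i;\alpha_iP,\beta_iP)$, with the constants $\alpha_i,\beta_i$ taken at $\omega$. Finally, form

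$$H(z)=\sum_i2^i\operatorname{sel}(z_i;y,0)-P.$$

For a sufficiently large $K$, independent of $\omega$, we have $H(z)=jy-\ell_j(\xi)$ whenever $z$ consists of the binary digits of $j$. Let $\Lambda$ be a uniform Lipschitz constant of $H$ with respect to $z$ in the $l^1$ norm. Rounding $z$ to a nearest binary vector shows that

$$\tilde H(z)=H(z)-\Lambda\sum_i\min(z_i,1-z_i)\le M_\omega(\xi,y).\tag{9}$$

Equality holds if $z$ consists of the digits of a maximizing index. Evaluating $\tilde H$ takes $4k$ absolute values.

*Finding the digits.* Run the bisection with $\theta=\omega$ fixed and input $y'$. Replace each test by

$$z_i=\max\big(0,\min(1,\tfrac12+2(y'-P\delta_i)/\eta)\big),$$

and update $P$ with $\operatorname{sel}$. This takes $3k$ absolute values. If

$$b_j(\omega)+\eta/4\le y'\le b_{j+1}(\omega)-\eta/4,\tag{10}$$

where $b_0=-\infty$ and $b_{N+1}=\infty$, then the result $z(y')$ consists exactly of the digits of $j$.

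If $j$ is a maximizing index at $(\xi,y)$, then $b_j(\omega)-\eta/2\le y\le b_{j+1}(\omega)+\eta/2$. When $y\ge b_j(\omega)+5\eta/4$, condition (10) holds for $y'=y-\eta$. Otherwise it holds for $y'=y+\eta$. By (9),

$$M_\omega(\xi,y)=\max\big(\tilde H(z(y-\eta)),\ \tilde H(z(y+\eta))\big).$$

For general $(\xi,y)$, let $\bar\xi$ and $\bar y$ be the projections onto $[-\rho,\rho]^2$ and $[-Y,Y]$. Then

$$M_\omega(\bar\xi,y)=M_\omega(\bar\xi,\bar y)+N\max(0,y-Y).$$

The whole computation consists of affine operations and at most $14k+8$ absolute values. Its multipliers are bounded uniformly in $\omega$.

*Rescaling.* For $\mathring\theta=t\omega$ with $0<t\le1$, use the model function

$$t^{2N}M_\omega(\bar\xi,\,y/t^{2N}),\qquad \xi=\Delta\theta/t.$$

It agrees with $G_k$ when $\Delta\theta=0$. Multiply every intermediate value by $t^{2N}$. The resulting program has inputs $t^{2N-1}\Delta\theta$ and $y$ and the same multipliers as before, so its matrix is uniformly bounded.

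Without the projection of $\xi$, the error is at most the largest Taylor remainder of the $w_j$, which is $O(\|\Delta\theta\|^2)$. The projection adds $O(t^{2N-1}\|\Delta\theta\|)$, and it does so only if $\|\Delta\theta\|_\infty>\rho t$. This contribution is therefore also $O(\|\Delta\theta\|^2)$. For $\mathring\theta=0$, use $N\max(0,y)$, padded with unused switching variables. ■

## 5. Models at a single base point

We now drop all conditions on the dependence of the model on the base point. For $y\in\mathbb R^n$, let $y_{(1)}\ge\dots\ge y_{(n)}$ be the sorted components, and let $S_j$ contain the indices of the first $j$ of them. For positive weights $\theta\in\mathbb R^n$ put $\lambda_S=\log(1+\theta(S))$ and

$$R_n(\theta,y)=y_{(n)}\lambda_{S_n}+\sum_{j=1}^{n-1}\big(y_{(j)}-y_{(j+1)}\big)\lambda_{S_j}.$$

This is a Choquet integral of the kind used for distortion risk measures. It is locally Lipschitz and is evaluated by one sort and $O(n)$ further operations.

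The lower bound below uses the transcendence degree method of Motzkin and Belaga [3, Chapter 5]. The upper bound splits a table in the manner of classical circuit synthesis [13].

PROPOSITION 7 Arbitrary real coefficients. *Let $n\ge2$. For almost every positive $\theta$, any model (1) with $\Pi=\mathbf{abs}$ that approximates $R_n$ at the single base point $(\theta,0)$ with error $o(\|\Delta x\|)$ has size $s\ge2^{n/2}-n$. Conversely, $R_n$ has a straight-line program with smooth elementals and $O(n2^{n/2})$ absolute values.*

*Proof* We first show that the $2^n-1$ functions $\lambda_S$, $S\ne\emptyset$, are algebraically independent. On the ray $\theta=t(1,2,\dots,2^{n-1})$ they become $\log(1+jt)$ for $j=1,\dots,2^n-1$. Analytic continuation around $t=-1/j$ adds $2\pi\mathrm i$ to the $j$th function and leaves the others unchanged. A polynomial relation would therefore vanish on a translate of $(2\pi\mathrm i\mathbb Z)^{2^n-1}$, and hence identically.

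Each nonzero rational polynomial in the $\lambda_S$ is thus a nonzero analytic function of $\theta$. There are countably many such polynomials. So for almost every $\theta$, the numbers $\lambda_S$ are algebraically independent over $\mathbb Q$.

Fix such a $\theta$. The proof of Lemma 2 applies to the constant sequence $x_m=(\theta,0)$ and gives $\psi(0,y)=R_n(\theta,y)$. On each open cone of fixed ordering, the gradient of this function is the $y$-part of some $J_i$. Every $\lambda_S$ is a sum of components of such a gradient.

By (5), all $\lambda_S$ therefore lie in the field generated over $\mathbb Q$ by the entries of $L$ and $V$ and the $y$-columns of $U$ and $J$. Counting these entries gives

$$(s+1)(s+n)\ge2^n-1.$$

Since $n\ge2$, it follows that $(s+n)^2\ge2^n$.

For the upper bound, split the indices into two halves $I_1,I_2$. Compute all $y_{(j)}$ with a sorting network. Compute the minimum and maximum of $y$ on every subset of each half, which takes $O(2^{n/2})$ absolute values. For $T\subset I_1$ and $j<n$ put

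$$X_{j,T}=\max\Big(0,\ \min\big(y_{(j)},\min_{i\in T}y_i\big)-\max\big(y_{(j+1)},\max_{i\in I_1\setminus T}y_i\big)\Big),$$

omitting extrema over empty sets. This equals $y_{(j)}-y_{(j+1)}$ if $T=S_j\cap I_1$, and it is zero otherwise. Define $Y_{j,T'}$ in the same way for $T'\subset I_2$. Since $0\le\lambda_S\le\lambda_{S_n}$,

$$\big(y_{(j)}-y_{(j+1)}\big)\lambda_{S_j}=\sum_{T\subset I_1}\min\Big(\lambda_{S_n}X_{j,T},\ \sum_{T'\subset I_2}\lambda_{T\cup T'}Y_{j,T'}\Big).$$

Each $j$ requires $O(2^{n/2})$ absolute values. ■

The same argument applies to any description of the model from which its slopes are obtained by rational operations. Such a description must contain at least $2^n-1$ real numbers.

## 6. What can be done with branches

For a conditional assignment that selects $f_1$ if $g>0$ and $f_2$ otherwise, [6, Section 2.3] discusses the promise that $g=0$ implies $f_1=f_2$. Suppose this promise holds in the quantitative form $|f_1-f_2|\le C|g|$. Then the assignment equals

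$$\min\big(f_1+C\max(0,-g),\ f_2+C\max(0,g)\big).$$

So $k$ conditionals that individually have this property cost only $2k$ absolute values.

Now impose the corresponding condition only on the final result. Unfold the program into a binary tree with $M$ leaves. Assume that every test function $g$ and every result $F_\sigma$ of a path $\sigma$ is $C^{1,1}$ near a compact convex set $\mathcal K$. Define

$$\operatorname{viol}_\sigma(x)=\sum_{g\text{ on }\sigma}\max\big(0,-\epsilon_{\sigma,g}\,g(x)\big),$$

where $\epsilon_{\sigma,g}=1$ if the path takes the branch $g>0$, and $\epsilon_{\sigma,g}=-1$ otherwise. We call the program *tolerant* if there is a constant $C$ with

$$|F(x)-F_\sigma(x)|\le C\operatorname{viol}_\sigma(x)\qquad\text{for all }\sigma\text{ and all }x\in\mathcal K.\tag{11}$$

PROPOSITION 8 Tolerant programs. *Under these assumptions the following hold.*

(i) *On $\mathcal K$, the function $F$ has a straight-line program with $C^{1,1}$ elementals and at most $2(M-1)$ absolute values.*

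(ii) *For $\mathring x,x\in\mathcal K$, traverse the tree with each test replaced by its tangent at $\mathring x$, evaluated at $x$. Return the value at $x$ of the corresponding tangent of $F_\sigma$. The result differs from $F(x)$ by at most $\gamma\|x-\mathring x\|^2$, with $\gamma$ independent of both points.*

*Proof* The path actually taken at $x$ has violation zero. Together with (11), this gives

$$F=\min_\sigma\,(F_\sigma+C\operatorname{viol}_\sigma).$$

The right hand side needs one absolute value for each of the $M-1$ tests and $M-1$ more for the minimum. This proves (i).

The path selected in (ii) satisfies all linearized tests. By Taylor's theorem its violation at $x$ is $O(\|x-\mathring x\|^2)$. Now apply (11) and Taylor's theorem for $F_\sigma$. ■

The bisection program of Section 4.1 is tolerant. A path ending at $j$ includes the decision $y>b_j$ if $j>0$, and the decision $y\le b_{j+1}$ if $j<N$. Its result falls short of (7) by

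$$\sum_{l\le j}\max(0,b_l-y)+\sum_{l>j}\max(0,y-b_l)\le N\operatorname{viol}_\sigma.$$

Hence, for tolerant programs with at most $k$ tests per run, the number of absolute values needed in the worst case lies between $2^k-1$ and $2(2^k-1)$.

The procedure in (ii) costs one forward mode sweep along a single path. It escapes the lower bounds because it keeps the branches and computes coefficients only when they are needed. Its result may have jumps of second order.

## 7. Summary, conclusions and outlook

Continuity of a program's result does not ensure a small piecewise linearization. Individually tolerant conditionals cost two absolute values each. If only the whole program is tolerant, $k$ conditionals can cost $2^k-1$, and no finite library of locally Lipschitz definable elementals avoids exponential growth. With continuous coefficient matrices, a convex function evaluated by a single sort already requires as many switching variables as complete enumeration. With logarithms in the program, even one model at one base point can be exponentially large.

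For tool design, these results favour keeping the control flow and evaluating models on demand, as in Proposition 8(ii). It remains to be seen how well the optimization, integration and equation solving methods of [6] cope with the resulting jumps.

Two questions about size are not settled here. One concerns conditionals that are individually continuous but satisfy no linear error bound. The other is whether polynomial programs always have small, uniformly accurate models when the coefficient matrices may be unbounded.
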